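# Counting the Unknowns of Shooting Methods for Optimal Control Problems With State and Control Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect methods for delayed optimal control problems usually take a whole function as the unknown of the shooting. We ask how many real unknowns are needed in the worst case. We consider normal extremals of problems in $\mathbb R^n$ with a fixed final time $T$, one state delay and one control delay. The current and delayed controls enter through separate terms, and the maximization condition is assumed to yield an $L$-Lipschitz Hamiltonian gradient. We find the exact set of delays for which $n$ unknowns suffice on every horizon. For arbitrary delays, $2n(1+T/h)$ unknowns suffice, where $h$ is the greatest common divisor of the delays up to an error of order $1/L$. If $T$ is at least twice the sum of the delays, this bound is optimal up to absolute constants in the count and in the error. For almost every ratio of the delays, the number of unknowns then grows like $L^{1/2+o(1)}$. In contrast, every continuation from zero to delays larger than $8/L$ meets delays at which the worst case is of order $nLT$.

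## 1. Introduction

### 1.1. Problems With State and Control Delays

Fix an integer $n\ge1$, a final time $T>0$ and delays $\tau=(\tau_1,\tau_2)\in[0,\infty)^2$. Let $\Omega\subseteq\mathbb R^m$, let $\phi_1$ be continuous and let $\phi_2$ be bounded and Borel. Consider the control system

$$
\begin{cases}
\dot x(t)=f(t,x(t),x(t-\tau_1),u(t),u(t-\tau_2)),\qquad u\in L^\infty([0,T],\Omega),\\
x=\phi_1\ \text{ on }[-\tau_1,0],\qquad u=\phi_2\ \text{ on }[-\tau_2,0).
\end{cases}
$$

Problem $(\mathbf{OCP})_\tau$ is to minimize

$$
\int_0^T f^0(t,x(t),x(t-\tau_1),u(t),u(t-\tau_2))\,dt,
$$

with $x(T)\in\mathbb R^n$ free or constrained. As in Bonalli, Hérissé and Trélat [1], we assume that

$$
f=f_1(t,x,y,u)+f_2(t,x,y,v),\qquad f^0=f_1^0(t,x,y,u)+f_2^0(t,x,y,v).
$$

These functions are Borel, and of class $C^1$ in $(x,y)$.

### 1.2. The Extremal Equations of $(\mathbf{OCP})_\tau$

Set $H_i(t,x,y,p,u)=\langle p,f_i\rangle-f_i^0$. For $X=(x,y,x',y')\in\mathbb R^{4n}$ and $P=(p,p')\in\mathbb R^{2n}$, the terms of the Hamiltonian that contain $u(t)$ are gathered in

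$$
\mathcal H(t,X,P,u)=\mathbf 1_{[0,T]}(t)\,H_1(t,x,y,p,u)+\mathbf 1_{[0,T]}(t+\tau_2)\,H_2(t+\tau_2,x',y',p',u).
\tag{1.1}
$$

Introduce the shifts $(s_1,\dots,s_4)=(0,-\tau_1,\tau_2,\tau_2-\tau_1)$ and $(r_1,r_2)=(0,\tau_2)$. Given $z=(x,p)$ on $[0,T]$, put

$$
X(t)=(x(t+s_j))_{1\le j\le4},\qquad P(t)=(p(t+r_i))_{i=1,2}.
$$

Here $x=\phi_1$ on $[-\tau_1,0)$, and all other values outside $[0,T]$ are zero.

The Maximum Principle (see [1, 2, 3]) leads to the following definition. An absolutely continuous pair $z$ with $x(0)=\phi_1(0)$ is a *normal extremal* if, for some control $u$ and almost every $t\in[0,T]$, the value $u(t)$ maximizes $\mathcal H(t,X(t),P(t),\cdot)$ on $\Omega$ and

$$
\dot x(t)=\sum_{i=1}^2\frac{\partial\mathcal H}{\partial P_i}[t-r_i],\qquad
\dot p(t)=-\sum_{j=1}^4\frac{\partial\mathcal H}{\partial X_j}[t-s_j].
\tag{1.2}
$$

The bracket $[t]$ stands for $(t,X(t),P(t),u(t))$. We write $\mathcal E$ for the set of normal extremals, with the uniform topology. Terminal conditions are not included, since they are among the equations that the shooting solves.

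### 1.3. The Size of the Shooting Problem

Without delays, one shoots on the $n$ components of $p(0)$. System (1.2), however, has both advanced and retarded arguments. For this reason it is argued in [1, 4] that the entire adjoint function must be guessed, and the number of unknowns in the algorithm of [1] grows as the integration step decreases. The recent method of [5] also iterates on functions. This leaves open how many unknowns the problem itself requires.

Classical arguments give three kinds of upper bounds.

- If both delays are multiples of $h$, Guinn's reduction [6, 2] gives an ordinary boundary value problem with $O(nT/h)$ unknowns. It does not apply to incommensurate delays, and it deteriorates as the delays tend to zero.
- Equations with sufficiently small deviating arguments behave like ordinary differential equations [7, 8, 9].
- Eliminating high frequencies, as in the Amann–Zehnder reduction [10] or the theory of determining nodes [11], leaves $O(n(1+LT))$ unknowns, where $L$ is a Lipschitz constant.

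Rational dependence of delays is also known to govern the controllability of difference equations [12]. We know of no earlier lower bound for (1.2) beyond $n$, nor of an upper bound that uses approximate commensurability.

### 1.4. Contribution and Outline

We prove a single upper bound that contains the three above and improves on all of them for typical delays and large $L$. We then show that it is optimal up to constants, by constructing linear-quadratic problems with large spaces of optimal solutions. We also find the exact threshold for shooting with $n$ unknowns.

The upper bound uses exponentially weighted norms, an idea due to Bielecki [13]. The weight is chosen in the spirit of the Combes–Thomas and Lieb–Robinson estimates [14, 15]. The lower bound sends information around closed loops in time made of forward and backward jumps.

Section 2 states the main result and the related algorithm. Section 3 treats two applications. The proofs are in the appendices.

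## 2. The Shooting Dimension of $(\mathbf{OCP})_\tau$

### 2.1. Main Result

Given $L>0$, we denote by $\mathcal P(\tau,L,T)$ the class of problems that satisfy the following assumptions. The state dimension $n$ is fixed, while $m$ is arbitrary.

- $(A_1)$ For $t\in[0,T]$, the function $\mathcal H(t,X,P,\cdot)$ has a unique maximizer $U(t,X,P)$ on $\Omega$. The map $U$ is Borel and bounded on bounded sets. For $t\in[-\tau_2,0)$ we set $U=\phi_2(t)$.
- $(A_2)$ The map
$$
G(t,X,P)=(\nabla_{(X,P)}\mathcal H)(t,X,P,U(t,X,P))
$$
is $L$-Lipschitz in $(X,P)$ for the Euclidean norm, and $G(\cdot,0,0)$ is bounded. We set $G=0$ for $t\notin[-\tau_2,T]$.

These assumptions quantify the usual requirement that the control can be eliminated through the maximization condition. They exclude discontinuous bang-bang feedbacks. A local version is given in Remark 2.4.

**Definition 2.1.** The *shooting dimension* $d(\tau,L,T)$ is the least integer $d$ such that, for every problem in $\mathcal P(\tau,L,T)$, there is a continuous injective map from $\mathcal E$ into $\mathbb R^d$.

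The unknowns may thus be nonlinear functionals of the extremal, and they may be adapted to the problem.

Two quantities govern the answer. The first is

$$
\Gamma(\tau)=\inf_{\lambda>0}\frac{2\cosh(\lambda\tau_2)\sqrt{1+e^{2\lambda\tau_1}}}{\lambda}.
$$

The second is the *greatest common divisor of the delays at resolution* $\delta>0$:

$$
h_\delta(\tau)=\sup\{h>0:\ \operatorname{dist}(\tau_1,h\mathbb Z)\le\delta,\ \operatorname{dist}(\tau_2,h\mathbb Z)\le\delta\}.
$$

One always has $h_\delta(\tau)\ge2\delta$. The supremum is infinite if $\max(\tau_1,\tau_2)\le\delta$, and otherwise it is finite and attained.

**Theorem 2.2.** *Let $\tau\in[0,\infty)^2$ and $L>0$.*

*(i) If $L\Gamma(\tau)\le1$, then for every $T$ and every problem in $\mathcal P(\tau,L,T)$, the map $(x,p)\mapsto p(0)$ is a homeomorphism from $\mathcal E$ onto $\mathbb R^n$. Hence $d(\tau,L,T)=n$.*

*If $L\Gamma(\tau)>1$, there is $D=D(\tau,L)>0$ such that $d(\tau,L,T)\ge n\lfloor T/D\rfloor$ for every $T$.*

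*(ii) For $T\ge2(\tau_1+\tau_2)$,*

$$
\frac{nT}{5\,h_{8/L}(\tau)}\ \le\ d(\tau,L,T)\ \le\ 2n\left(1+\frac{T}{h_{1/(16L)}(\tau)}\right).
\tag{2.1}
$$

*The upper bound holds for every $T>0$.*

*The upper bounds are achieved by evaluating $(x,p)$ at times that depend only on $(\tau,L,T)$. Each lower bound is achieved by a linear-quadratic problem with piecewise continuous coefficients and a free endpoint, whose optimal trajectories form a vector space of at least the stated dimension.*

On the two axes, the condition $L\Gamma(\tau)\le1$ reads $L\tau_1\le0.1737\ldots$ and $L\tau_2\le0.2343\ldots$ respectively. The theorem is proved in Appendix A.

### 2.2. A Multiple Shooting Algorithm

After substituting $u=U$, write (1.2) as $\dot z=F[z]$. By $(A_2)$, the operator $F$ maps $L^2([0,T],\mathbb R^{2n})$ into itself.

> **Algorithm 1.**
>
> 1. If $L\Gamma(\tau)\le1$, set $N=0$, $I_0=[0,T]$ and $t_0=0$. Otherwise set $h=h_{1/(16L)}(\tau)$, $N=\lceil T/h-1/2\rceil$ and
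> $$I_j=[jh-h/2,\,jh+h/2]\cap[0,T],\qquad t_j=\min(jh,T),\qquad 0\le j\le N.$$
> 2. Take as unknowns $\zeta_0\in\{\phi_1(0)\}\times\mathbb R^n$ and $\zeta_1,\dots,\zeta_N\in\mathbb R^{2n}$.
> 3. Starting from any function, iterate the sweep
> $$(\mathcal S_\zeta z)(t)=\zeta_j+\int_{t_j}^tF[z](s)\,ds,\qquad t\in I_j,$$
> and call the limit $z_\zeta$.
> 4. Solve for $\zeta$ so that the $N$ jumps of $z_\zeta$ between cells vanish and the terminal conditions hold.

**Proposition 2.3.** *For every problem in $\mathcal P(\tau,L,T)$ and every $\zeta$, the sweeps converge uniformly, at a geometric rate, from every starting function in $L^2$. The limit $z_\zeta$ does not depend on that function, and it is Lipschitz in $\zeta$ for the uniform norm. The set $\mathcal E$ consists exactly of those $z_\zeta$ that have no jumps.*

No function therefore needs to be guessed, and the number $n(2N+1)$ of unknowns is independent of any integration step. The finite system in Step 4 must still be initialized. As usual in shooting, it can be badly conditioned when the cells are long.

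**Remark 2.4.** The proof uses only the bounds in $(A_2)$, and not the fact that $G$ is a gradient. If $G$ is $L$-Lipschitz only on a closed ball, we may compose it with the projection onto that ball. The same nodal values then determine every extremal for which $(X(t),P(t))$ stays in the ball.

If $G$ is differentiable, the proof also applies to the linearization of (1.2). The upper bounds of Theorem 2.2 therefore also bound the dimension of the space of Jacobi fields with zero initial state history.

## 3. Two Applications

### 3.1. Large Lipschitz Constants

For $\tau\ne0$, put $\Lambda=\tau_1+\tau_2$ and $\vartheta=\tau_1/\Lambda$. Recall that the irrationality exponent of an irrational $\vartheta$ is the supremum $\omega\in[2,\infty]$ of those $\nu$ for which $|\vartheta-a/q|\le q^{-\nu}$ has infinitely many rational solutions $a/q$.

**Corollary 3.1.** *Fix $\tau\ne0$ and $T\ge2\Lambda$, and write $d(L)=d(\tau,L,T)$.*

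*(a) The function $d(L)$ is bounded if and only if $\vartheta$ is rational.*

*(b) If $\vartheta$ is badly approximable, then $d(L)\asymp nT\sqrt{L/\Lambda}$ for $L\Lambda>16$, with constants depending only on $\vartheta$.*

*(c) If $\vartheta$ is irrational with exponent $\omega$, then*

$$
\liminf_{L\to\infty}\frac{\log d(L)}{\log L}=\frac1\omega,\qquad
\limsup_{L\to\infty}\frac{\log d(L)}{\log L}=1-\frac1\omega .
$$

*In particular, $d(L)=L^{1/2+o(1)}$ for almost every $\vartheta$.*

For example, take $\tau=(1,(1+\sqrt5)/2)$, $T=10$ and $L=10^3$. The spacing $\Lambda/144$ is admissible at resolution $1/(16L)$, so Algorithm 1 uses at most $1101\,n$ unknowns. The spacing $1/(8L)$, which ignores the arithmetic of the delays, would give $160001\,n$.

### 3.2. Continuation on the Delays

Since $h_\delta\ge2\delta$, we have $d(\tau,L,T)\le2n(1+8LT)$ for every $\tau$. The method of [1] reaches the desired delays along a path starting at zero. When these delays are large, no such path avoids the order $nLT$.

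**Corollary 3.2.** *Let $s\mapsto\tau(s)$ be a continuous path from $0$ to a pair of delays whose maximum is at least $8/L$. There exist linear-quadratic data with a free endpoint that define a problem in $\mathcal P(\tau(s),3L,T)$ for every $s$, and such that for some $s$ the optimal trajectories form a vector space of dimension at least $n\lfloor LT/16\rfloor$.*

For these data, $n$ unknowns suffice at the start of the path. For fixed $T$ and typical fixed final delays, $L^{1/2+o(1)}$ unknowns suffice at its end. An intermediate problem can thus require far more unknowns than the problem one wants to solve.

## 4. Conclusions

Under $(A_1)$ and $(A_2)$, delayed shooting is a finite-dimensional problem. Its worst-case size is governed by the common divisors of the delays at the time scale $1/L$. The threshold for single shooting is exact. In (2.1), on the other hand, the two resolutions differ by a factor $128$, which we have not tried to optimize.

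The lower bounds concern the class $\mathcal P(\tau,L,T)$. They come from time-dependent problems with many optimal solutions, and a given problem may need fewer unknowns. Autonomous problems, free final times and abnormal extremals would need further study.

## Appendix A. Proof of Theorem 2.2

### A.1. Proposition 2.3 and the Upper Bounds

Let $\lambda>0$. Suppose that a continuous function $w:\mathbb R\to\mathbb R$ and a function $b$ satisfy

$$
w(t)=w(t_j)+\lambda|t-t_j|\ \text{ on each }I_j,\qquad w(t+s)-w(t)\le b(s)\ \text{ for all }t,s.
$$

For compactly supported $g$, set $\|g\|=\|e^{-w}g\|_{L^2(\mathbb R)}$. Then

$$
\|g(\cdot+s)\|\le e^{b(s)}\|g\|.
\tag{A.1}
$$

Let $Vg(t)=\int_{t_j}^tg$ on $I_j$, and $Vg=0$ outside $[0,T]$. For $t'$ between $t_j$ and $t$, we have $e^{-w(t)}=e^{-\lambda|t-t'|}e^{-w(t')}$. Young's inequality, applied on each side of each $t_j$, gives

$$
\|Vg\|\le\frac{1-e^{-\lambda T}}{\lambda}\|g\|.
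\tag{A.2}
$$

Define

$$
A_x^\pm=\sum_{j=1}^4e^{2b(\pm s_j)},\qquad A_p^\pm=\sum_{i=1}^2e^{2b(\pm r_i)},\qquad
\|z\|_*^2=A_x^+\|x\|^2+A_p^+\|p\|^2 .
$$

Take two elements of $L^2([0,T],\mathbb R^{2n})$, and denote differences of the associated quantities by $\Delta$. Their histories agree, so $\Delta z=0$ outside $[0,T]$. Writing $G=(G_X,G_P)$, we get from $(A_2)$ and (A.1)

$$
\|\Delta G_X\|^2+\|\Delta G_P\|^2\le L^2\|\Delta z\|_*^2 .
$$

By (1.2), (A.1) and the Cauchy–Schwarz inequality, the two components of $F$ satisfy

$$
\|\Delta F_x\|^2\le A_p^-\|\Delta G_P\|^2,\qquad \|\Delta F_p\|^2\le A_x^-\|\Delta G_X\|^2 .
$$

Together with (A.2), this shows that $\mathcal S_\zeta$ is Lipschitz for $\|\cdot\|_*$, with constant

$$
(1-e^{-\lambda T})\,\frac L\lambda\,\max\big(A_x^+A_p^-,\,A_p^+A_x^-\big)^{1/2}.
\tag{A.3}
$$

*Case $L\Gamma(\tau)\le1$.* Take $w(t)=\lambda t$ and $b(s)=\lambda s$. Then

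$$
A_x^+A_p^-=4\cosh^2(\lambda\tau_2)(1+e^{-2\lambda\tau_1}),\qquad
A_p^+A_x^-=4\cosh^2(\lambda\tau_2)(1+e^{2\lambda\tau_1}).
$$

If $\tau\ne0$, choose $\lambda$ attaining the infimum that defines $\Gamma(\tau)$. If $\tau=0$, choose $\lambda=3L$. In both cases (A.3) is less than $1$.

*Case $L\Gamma(\tau)>1$.* Put $\lambda=8L$ and $\delta=1/(16L)$, so that $2\lambda\delta=1$. If both delays were at most $\delta$, we would have $L\Gamma(\tau)\le\frac14\cosh(\frac12)\sqrt{1+e}<1$. Hence $h=h_\delta(\tau)$ is finite. Take

$$
w(t)=\lambda\operatorname{dist}(t,h\mathbb Z),\qquad b(s)=\lambda\operatorname{dist}(s,h\mathbb Z).
$$

This weight is steep everywhere, yet almost invariant under both delays. We have $A_x^\pm\le(1+e)^2$ and $A_p^\pm\le1+e$. Thus (A.3) is at most $(1+e)^{3/2}/8<0.9$.

In both cases $\mathcal S_\zeta$ is a contraction, uniformly in $\zeta$. Moreover, $(\zeta,z)\mapsto\mathcal S_\zeta z$ is Lipschitz with values in $L^\infty$. This gives uniform convergence and the Lipschitz dependence of the fixed point $z_\zeta$.

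A fixed point without jumps is a normal extremal, with control $U(t,X(t),P(t))$. Conversely, any $z\in\mathcal E$ is the fixed point for $\zeta_j=z(t_j)$. This proves Proposition 2.3.

When $N=0$ there are no jumps, which proves the first assertion of (i). In the second case $n(2N+1)\le2n(1+T/h)$. The upper bound in (2.1) follows. ∎

### A.2. Preliminaries for the Lower Bounds

It suffices to construct examples with $n=1$ and take $n$ independent copies. In all of them $\Omega=\mathbb R^m$, the histories are zero and the endpoint is free.

We specify an example by prescribing, for each $t\in[0,T]$, a quadratic form $\mathcal H(t,\cdot)$ of the shape (1.1) that is strictly concave in $u$. We take $H_2(t,\cdot)=0$ for $t<\tau_2$. Assumption $(A_1)$ then holds, and $G$ is the gradient of $\max_u\mathcal H$. So $(A_2)$ holds as soon as the Hessian of $\max_u\mathcal H$ has norm at most $L$.

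For such a problem, $\mathcal E$ is a vector space. Every optimal trajectory has a lift in $\mathcal E$. Indeed, solve the adjoint equation backward from $p(T)=0$. The gradient of the cost with respect to the control is then $-\partial_u\mathcal H[t]$. It vanishes, and concavity gives the maximization condition.

By invariance of domain, $\mathbb R^k$ has no continuous injection into $\mathbb R^d$ for $d<k$. A $k$-dimensional space of optimal trajectories therefore forces $d(\tau,L,T)\ge k$.

We also need an arithmetic lemma. For $\eta>0$, let $Q(\eta)$ be the least denominator of a fraction within distance $\eta$ of $\vartheta=\tau_1/\Lambda$.

**Lemma A.1.** *Assume $\max(\tau_1,\tau_2)>\delta$, and put $\eta=\delta/\Lambda$ and $Q=Q(\eta)$. Then*

$$
\Lambda/Q\le h_\delta(\tau)\le3\Lambda/Q .
\tag{A.4}
$$

*If $Q\ge2$, there are integers $0\le a\le q$ with $1\le q<Q$ and*

$$
\eta<|\vartheta-a/q|\le\frac1{qQ}.
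\tag{A.5}
$$

*Proof.* If $|\vartheta-a/Q|\le\eta$, then $\tau_1$ and $\tau_2$ are within $\delta$ of $a\Lambda/Q$ and $(Q-a)\Lambda/Q$ respectively. This gives the first inequality in (A.4).

Conversely, let $\tau_i=k_ih+e_i$ with integers $k_i\ge0$ and $|e_i|\le\delta$. Then $k=k_1+k_2\ge1$ and

$$
|\tau_1-k_1\Lambda/k|=|k_2e_1-k_1e_2|/k\le\delta.
$$

Hence $k\ge Q$ and $h\le(\Lambda+2\delta)/k\le3\Lambda/Q$.

Finally, Dirichlet's theorem gives $1\le q<Q$ and an integer $a$ with $|q\vartheta-a|\le1/Q$. Since $\vartheta\in[0,1]$, we have $0\le a\le q$. The first inequality in (A.5) follows from the minimality of $Q$. ∎

### A.3. The Lower Bound in (2.1)

#### A.3.1. Closed Loops in Time

**Lemma A.2.** *Let $\sigma\ge8/L$. Let $C$ be a finite set such that the intervals $[c,c+2\sigma]$, $c\in C$, lie in $[0,T]$ and have disjoint interiors. Let $c\mapsto c^+$ be a permutation of $C$, with $K$ cycles, such that*

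$$
c^+-c-\sigma\in\{\pm\tau_1,\pm\tau_2\}\quad\text{for all }c\in C.
\tag{A.6}
$$

*Then some scalar linear-quadratic problem in $\mathcal P(\tau,L,T)$ has a vector space of optimal trajectories of dimension at least $K$. The same data define a problem in $\mathcal P(\tau',3L,T)$ for every pair of delays $\tau'$.*

*Proof.* Let $\psi$ be supported in $[0,2\sigma]$, symmetric about $\sigma$, equal to $1$ on $[\sigma/2,3\sigma/2]$, and given on $[0,\sigma/2]$ by

$$
\psi(t)=3(2t/\sigma)^2-2(2t/\sigma)^3 .
$$

Put $k(t)=\sum_{c\in C}\dot\psi(t-c)$. Then $|k|\le3/\sigma$ and $|\dot k|\le24/\sigma^2$.

Split each interval $[c,c+2\sigma]$ into four equal quarters. Call the first and last quarters *ramps*, and the other two *plateaus*. The function $k$ vanishes off the ramps and at their endpoints.

Let $s=c^+-c-\sigma$. Translation by $s$ maps the last quarter of $c$ onto the second quarter of $c^+$. Translation by $-s$ maps the first quarter of $c^+$ onto the third quarter of $c$. Each ramp $I$ thus receives a shift $s_I\in\{\pm\tau_1,\pm\tau_2\}$, and $I\mapsto I+s_I$ is a bijection from ramps to plateaus. If $\tau_1=\tau_2$, fix either label for each ramp.

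Whenever $c\mapsto\xi_c$ is constant on cycles, the function $x=\sum_c\xi_c\psi(\cdot-c)$ satisfies $x(0)=0$ and

$$
\dot x(t)=k(t)\,x(t+s_I)\ \text{ on each ramp }I,\qquad \dot x=0\ \text{ elsewhere}.
\tag{A.7}
$$

These functions form a space of dimension $K$. We now make all of them optimal. Put $\mu=5/\sigma$, and define $\mathcal H$ by the following table. The time sets in its rows are disjoint up to endpoints.

| Times $t$ | $\mathcal H(t,X,P,u)$ |
|---|---|
| $t\in I$, where $s_I=-\tau_1$ | $pu-(u-k(t)y)^2/(2\mu)$ |
| $t\in I$, where $s_I=\tau_2$ | $pu-(u-k(t)x')^2/(2\mu)$ |
| $t\in I-\tau_2$, where $s_I=-\tau_2$ | $p'u-(u-k(t+\tau_2)x)^2/(2\mu)$ |
| $t\in I$, where $s_I=\tau_1$ | $pu-u^2/(2\mu)$ |
| $t\in I+\tau_1$, where $s_I=\tau_1$ | $-\big(u^2+2\dot k(t-\tau_1)xy+k(t-\tau_1)^2x^2\big)/(2\mu)$ |
| all other times | $-u^2/(2\mu)$ |

After expanding the squares, assign the monomials containing $x'$ or $p'$ to $H_2(t+\tau_2,\cdot)$, and all others to $H_1(t,\cdot)$. This has the form (1.1).

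For every control, $\dot x=0$ off the ramps. On a ramp $I$, we have $\dot x(t)=u(t-\tau_2)$ if $s_I=-\tau_2$, and $\dot x(t)=u(t)$ otherwise. Distinct ramps use the control on disjoint time intervals. Let $Z$ be the set of times at which the control is not used by the dynamics.

If $s_I=\tau_1$, then $x(\cdot+\tau_1)$ is constant on $I$. Integration by parts gives

$$
\int_I\big(\dot x^2+2\dot k\,x\,x(\cdot+\tau_1)+k^2x(\cdot+\tau_1)^2\big)\,dt=\int_I\big(\dot x-k\,x(\cdot+\tau_1)\big)^2dt .
$$

The total cost is therefore

$$
\frac1{2\mu}\sum_I\int_I\big(\dot x(t)-k(t)x(t+s_I)\big)^2dt+\frac1{2\mu}\int_Zu^2\,dt .
$$

Its minimum is zero. The optimal trajectories are exactly the solutions of (A.7) with $x(0)=0$.

It remains to bound the Hessian of $\max_u\mathcal H$. In the first row this maximum is $kpy+\mu p^2/2$, and the next three rows are similar. In these rows the Hessian has norm at most $\mu+3/\sigma=8/\sigma$. In the fifth row its norm is at most $33/(\mu\sigma^2)<8/\sigma$. The problem thus belongs to $\mathcal P(\tau,L,T)$.

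For other delays $\tau'$, the same data give

$$
\mathcal H=u\,l(X,P)-\frac{u^2}{2\mu}-B(X)\qquad\text{for }t\in[0,T].
$$

The linear form $l$ has squared norm at most $2+2(3/5)^2<3$. The quadratic form $B$ splits into a form in $(x,y)$ and a form in $x'$, each with Hessian of norm at most $8/\sigma$. The maximum $\mu l^2/2-B$ therefore has Hessian of norm at most $23/\sigma\le3L$. For $t<0$ only the form in $x'$ remains, and the same bound holds. ∎

#### A.3.2. Packing the Loops

We first record the simplest case. If $\sigma=\max(\tau_1,\tau_2)\ge8/L$, then (A.6) holds for the identity permutation. Placing the intervals side by side gives

$$
K=\left\lfloor\frac{T}{2\max(\tau_1,\tau_2)}\right\rfloor .
\tag{A.8}
$$

Now let $\delta=8/L$ and $T\ge2\Lambda$. We may assume $\max(\tau_1,\tau_2)>\delta$, since otherwise the lower bound in (2.1) is zero. Put $Q=Q(\delta/\Lambda)$. By (A.4), it is enough to produce at least $TQ/(5\Lambda)$ cycles.

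If $Q=1$, then (A.8) gives at least $\lfloor T/(2\Lambda)\rfloor\ge T/(4\Lambda)$ cycles.

If $Q\ge2$, take $a/q$ as in (A.5) and set $\sigma=\Lambda|\vartheta-a/q|$. Then

$$
\delta<\sigma\le\frac{\Lambda}{qQ}.
$$

Either $a\Lambda/q=\tau_1+\sigma$ or $(q-a)\Lambda/q=\tau_2+\sigma$. Condition (A.6) is symmetric in the delays, so we may assume the former. Put

$$
c_{j,i}=\frac{j\Lambda}{q}+2\sigma i,\qquad 0\le j<q,\quad 0\le i<\lfloor Q/2\rfloor,
$$

and define $c_{j,i}^+=c_{(j+a)\bmod q,\;i}$.

Since $2\sigma\lfloor Q/2\rfloor\le\Lambda/q$, the intervals $[c_{j,i},c_{j,i}+2\sigma]$ lie in $[0,\Lambda]$ and have disjoint interiors. The difference $c^+-c$ is $a\Lambda/q$ or $a\Lambda/q-\Lambda$. Hence $c^+-c-\sigma$ is $\tau_1$ or $-\tau_2$, and (A.6) holds.

The permutation preserves $i$, so it has at least $\lfloor Q/2\rfloor$ cycles. Repeating the configuration on consecutive intervals of length $\Lambda$, we obtain at least

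$$
\left\lfloor\frac T\Lambda\right\rfloor\left\lfloor\frac Q2\right\rfloor\ \ge\ \frac{2T}{3\Lambda}\cdot\frac Q3\ \ge\ \frac{TQ}{5\Lambda}
$$

cycles. Lemma A.2 completes the proof of (ii). ∎

### A.4. Sharpness of the Threshold

Assume $L\Gamma>1$, where $\Gamma=\Gamma(\tau)$. We first build a linear equation that erases the state, and then use it to decouple successive time intervals.

#### A.4.1. Erasing the State

**Lemma A.3.** *There exist unit vectors $\alpha\in\mathbb R^2$ and $\beta\in\mathbb R^4$, numbers $\ell\in(0,L)$ and $R>0$, and a Lipschitz function $x:\mathbb R\to\mathbb R$ such that*

$$
\dot x(t)=-\ell\sum_i\alpha_i\gamma(t-r_i),\qquad \gamma(t)=\mathbf 1_{[-R,R]}(t)\sum_j\beta_jx(t+s_j),
\tag{A.9}
$$

*with $x=1$ on $(-\infty,-R]$ and $x=0$ on $[R+\tau_2,\infty)$.*

*Proof.* Let $e_P(\lambda)=(e^{\lambda r_i})_i$ and $e_X(\lambda)=(e^{-\lambda s_j})_j$. The function minimized in the definition of $\Gamma$ is $|e_P(\lambda)||e_X(\lambda)|/\lambda$. Since $\tau\ne0$, it has a minimizer $\lambda_*>0$. Let $\alpha$ and $\beta$ be the unit vectors in the directions of $e_P(\lambda_*)$ and $e_X(\lambda_*)$, and put

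$$
\kappa(\xi)=\sum_{i,j}\alpha_i\beta_j\mathbf 1_{\{\xi\ge s_j-r_i\}} .
$$

For every $\lambda>0$,

$$
\int_{\mathbb R}\kappa(\xi)e^{-\lambda\xi}d\xi=\frac{\langle\alpha,e_P(\lambda)\rangle\langle\beta,e_X(\lambda)\rangle}{\lambda}\le\frac{|e_P(\lambda)||e_X(\lambda)|}{\lambda},
$$

with equality at $\lambda_*$. Both sides therefore have the same derivative there, namely zero. It follows that $\pi(\xi)=\kappa(\xi)e^{-\lambda_*\xi}/\Gamma$ is a probability density with mean zero. Its variance $v$ is finite.

On $C^0([-R,R])$, with functions extended by zero, define

$$
\Pi g(t)=\int\pi(\xi)g(t+\xi)\,d\xi .
$$

This operator is positive. It is compact by the Arzelà–Ascoli theorem, because translations are continuous in $L^1$.

Let $\chi(t)=\max(R^2-t^2,0)$. Since $\pi$ has mean zero, $\Pi\chi\ge\chi-v$ on $[-R,R]$. For the same reason, there are $0<a_1<a_2$ and $c_0>0$ such that $\pi$ gives mass at least $c_0$ to each of $[a_1,a_2]$ and $[-a_2,-a_1]$. For $R\ge a_1+a_2$, the steps directed towards the origin give $\Pi\chi\ge c_0a_1R$. Consequently,

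$$
\chi\le\Big(1+\frac{v}{c_0a_1R}\Big)\Pi\chi .
$$

By iteration, the spectral radius $\rho$ of $\Pi$ is at least $(1+v/(c_0a_1R))^{-1}$. Fix $R$ so large that $\ell:=1/(\Gamma\rho)<L$.

The Krein–Rutman theorem [16] states that a compact positive operator on $C^0([-R,R])$ with spectral radius $\rho>0$ has a nonzero, nonnegative eigenfunction for the eigenvalue $\rho$. Let $g$ be such an eigenfunction of $\Pi$, and set

$$
\gamma(t)=e^{-\lambda_*t}g(t),\qquad x(t)=\ell\sum_i\alpha_i\int_{t-r_i}^\infty\gamma(s)\,ds .
$$

For $|t|\le R$,

$$
\sum_j\beta_jx(t+s_j)=\ell\int\kappa(\xi)\gamma(t+\xi)\,d\xi=\ell\,\Gamma\rho\,\gamma(t)=\gamma(t).
$$

Thus (A.9) holds. The function $x$ vanishes on $[R+\tau_2,\infty)$ and is a positive constant on $(-\infty,-R]$. Rescaling $g$ makes this constant equal to $1$. ∎

#### A.4.2. Decoupling Successive Intervals

Take $u=(u_1,u_2)\in\mathbb R^2$ and $\mu=(L-\ell)/2$. We define a block made of three consecutive intervals $J_1,J_2,J_3$.

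Let $J_1=[-R-\tau_1,R+\tau_2]$. For $|t|\le R$, set

$$
\mathcal H=\langle\alpha,P\rangle(u_1+u_2)-\frac{\big(u_1+\ell(\beta_1x+\beta_2y)\big)^2+\big(u_2+\ell(\beta_3x'+\beta_4y')\big)^2}{2\mu}.
$$

This has the form (1.1), and

$$
\max_u\mathcal H=-\ell\langle\alpha,P\rangle\langle\beta,X\rangle+\mu\langle\alpha,P\rangle^2 .
$$

Its Hessian has norm at most $\ell+2\mu=L$. On the rest of $J_1$, set $\mathcal H=-|u|^2/2$. The dynamics and cost on $J_1$ involve no time outside $J_1$. By Lemma A.3, some process goes from $1$ to $0$ across $J_1$ at zero cost.

Let $J_2$ have length $1/L$, with $\mathcal H=pu_1-|u|^2/(2L)$. The maximum is $Lp^2/2$, and moving from $0$ to $\xi'$ across $J_2$ can be done at cost $\xi'^2/2$.

The cost on $J_1\cup J_2$ is a nonnegative quadratic form in the initial state and the control. The zero-cost process, extended by zero on $J_2$, lies in its kernel. Subtracting a multiple of this process changes the initial state but neither the cost nor the final state. The least cost from $\xi$ to $\xi'$ is therefore independent of $\xi$. By homogeneity it equals $\theta\xi'^2/2$ for some $\theta\in[0,1]$.

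This least cost is attained by a bounded control. Indeed, for $\xi=0$ the cost is $\|Eu\|_{L^2}^2$, where $E$ is multiplication by a positive step function plus an integral operator with bounded kernel. Thus $E$ is Fredholm, and it maps the closed affine hyperplane of controls reaching $\xi'$ onto a closed affine set. That set has an element of least norm. For a corresponding control, the Lagrange multiplier rule shows that $E^*Eu$ is bounded. Since the integral operator and its adjoint map $L^2$ into $L^\infty$, the control $u$ is bounded too.

Finally, let $J_3$ have length $1/L$, with $\mathcal H=(\theta Lx^2-|u|^2)/2$. The Hessian bound holds because $\theta\le1$. The state stays equal to $\xi'$, and the least cost is $-\theta\xi'^2/2$.

The block has length $D=2R+\tau_1+\tau_2+2/L$. Every process across it has nonnegative cost, and any initial state can be joined to any final state at zero cost.

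Place $\lfloor T/D\rfloor$ translated blocks side by side in $[0,T]$, and set $\mathcal H=-|u|^2/2$ on the remainder. The total cost is a nonnegative quadratic form, so the optimal trajectories form a vector space. Their values at the ends of the blocks can be prescribed independently. This space has dimension at least $\lfloor T/D\rfloor$, which completes the proof of Theorem 2.2. ∎

## Appendix B. Proofs of the Corollaries

*Proof of Corollary 3.1.* For $L\Lambda>16$, (2.1) and (A.4) give

$$
\frac{nT}{15\Lambda}\,Q\Big(\frac8{L\Lambda}\Big)\le d(L)\le\frac{3nT}{\Lambda}\,Q\Big(\frac1{16L\Lambda}\Big).
\tag{B.1}
$$

The function $d$ is nondecreasing, and $Q(\eta)$ stays bounded as $\eta\to0$ exactly when $\vartheta$ is rational. This proves (a).

Suppose that $|\vartheta-a/q|\ge cq^{-\nu}$ for all fractions, where $\nu\ge2$ and $0<c\le1$. Let $\eta<1/2$ and $Q=Q(\eta)$. By definition, $Q\ge(c/\eta)^{1/\nu}$. If $Q\ge2$, then (A.5) gives $cQ\le q^{\nu-1}$ and $q<1/(\eta Q)$. Hence

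$$
c^{1/\nu}\eta^{-1/\nu}\le Q(\eta)\le c^{-1/\nu}\eta^{-(1-1/\nu)},
\tag{B.2}
$$

where the upper bound is trivial if $Q=1$. Taking $\nu=2$ proves (b).

If $\omega<\infty$, then (B.2) applies for every $\nu>\omega$. So the lower limit in (c) is at least $1/\omega$, and the upper limit is at most $1-1/\omega$. If $\omega=\infty$, the same bounds follow from $1\le Q(\eta)\le1+1/\eta$.

Conversely, let $1<\nu<\omega$. There are fractions with $\eta:=|\vartheta-a/q|\le q^{-\nu}$ and $\eta$ arbitrarily small. For these,

$$
Q(\eta)\le q\le\eta^{-1/\nu}.
$$

Any fraction within $\eta/2$ of $\vartheta$ differs from $a/q$ and lies within $3\eta/2$ of it. Therefore

$$
Q(\eta/2)\ge\frac2{3q\eta}\ge\frac23\,\eta^{-(1-1/\nu)}.
$$

Inserting these two estimates in (B.1) and letting $\nu\to\omega$ gives both limits. Finally, $\omega=2$ for almost every $\vartheta$. ∎

*Proof of Corollary 3.2.* By continuity, the path contains a point at which the larger delay equals $8/L$. Apply Lemma A.2 at that point with the identity permutation. By (A.8), there are $\lfloor LT/16\rfloor$ cycles. Taking $n$ copies gives the result. ∎
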